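# THE LEAST FAVOURABLE STATISTIC FOR SUBSAMPLING TAIL ESTIMATION IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bertail, Gamst and Politis (2001) bounded the variance of the unbiased subsampling estimate of a tail probability by comparing overlapping blocks with disjoint ones. We find the best possible bound for rectangular blocks in $\mathbb Z^d$, when the data are i.i.d. or a finite moving function of an i.i.d. field and the tail probability is at most $1/100$. For every dimension and every block size, the long-run variance of the estimate is then largest for the block maximum, and we identify all cases of equality. One of these is a sample mean. The proof rests on a sharp inequality for the marginals of a large set in a product space.

## 1. INTRODUCTION

Let $\{X_t, t\in\mathbb Z^d\}$ be a stationary random field, observed on the rectangle $\prod_{l=1}^d\{1,\dots,n_l\}$. We assume that

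$$X_t=F\big(\xi_{t+j},\ j\in\{0,\dots,m\}^d\big),\tag{1.1}$$

where $F$ is measurable and the $\xi_v$ are i.i.d. elements of an arbitrary measurable space. Such a field is $m$-dependent. The choice $m=0$ gives i.i.d. data, and $d=1$ gives a time series.

Fix block sides $b_l\le n_l$, and let $T_t$ be the value of a real statistic on the block $t+\prod_l\{0,\dots,b_l-1\}$. The rectangle contains $N=\prod_lN_l$ such blocks, where $N_l=n_l-b_l+1$. Subsampling (see [9]) estimates $P\{T_0\le x\}$ by the average over these blocks

$$\tilde K(x)\equiv N^{-1}\sum_t f_t,\qquad f_t=1\{T_t\le x\}.\tag{1.2}$$

When $d=1$ and $T_t$ is the normalized block mean, centered at the true mean, this is the unbiased estimator $\tilde K_b$ of Bertail, Gamst and Politis [3].

Write $p=P\{T_0>x\}$ for the tail probability, $q=1-p$ and $\mu=\ln(1/q)$. Put $k_l=b_l+m$, $W=\prod_l\{0,\dots,k_l-1\}$ and $w=|W|$, so that $f_t$ is a function of the $\xi_v$ with $v\in W+t$. As the rectangle grows, $N\operatorname{Var}\tilde K(x)$ tends to the long-run variance

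$$\tau^2\equiv\sum_{t\in\mathbb Z^d}\operatorname{Cov}(f_0,f_t).$$

The moderate deviation results of [3] start from a bound on this variance. The proof of Lemma 2.1 in [3] writes $\tilde K$ as an average of estimators built from independent blocks, a device that goes back to Hoeffding [7]. In any dimension it gives

$$\tau^2\le w\,pq.\tag{1.3}$$

This bound allows no credit for the overlap between blocks, and we ask how far it can be lowered.

Suppose that the $\xi_v$ are uniform on $[0,1]$ and that both $F$ and the statistic are maxima. Then $Ef_0f_t=q^{2-\rho_t}$, where $\rho_t=|W\cap(W+t)|/w$. Hence $\tau^2=wV(p)$, with

$$V(p)\equiv w^{-1}\sum_{t\in\mathbb Z^d}\big(q^{2-\rho_t}-q^2\big).\tag{1.4}$$

We show that in the tail this is the worst case. For every field of the form (1.1) and every statistic,

$$\tau^2\le wV(p)\qquad\text{whenever } 0<p\le 1/100.\tag{1.5}$$

The threshold depends neither on the dimension nor on the block size. It covers the 99% quantile and, eventually, every sequence of levels with $p\to0$.

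The closest earlier result known to us treats windows of two sites on the line. Gandolfi, Keane and de Valk [6] proved that $Ef_0f_1\le q^{3/2}$ for every stationary one-dependent indicator sequence with mean $q\ge1/2$. This gives (1.5) for $d=1$, $k_1=2$ and all $p\le1/2$. Related extremal problems for matrices and graphs were solved by Katz [8] and by Ahlswede and Katona [1]. For long blocks on the line, Robert, Segers and Ferro [10] computed the variance for the block maximum itself. General comparisons with disjoint blocks, of the type (1.3), are given in [4] and [11].

The proof has two steps. An inequality for product spaces bounds the sum of the numbers $\ln(Ef_0f_t/q^2)$. This does not suffice, since the exponential is convex. We therefore also show that no term can exceed its value for the maximum by more than a fixed multiple of the deficits in the first step. Both steps are carried out in the next section.

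## 2. THE WORST-CASE VARIANCE OF THE SUBSAMPLING TAIL

Throughout this section $0<p\le1/100$, so that $\mu\le p/q\le1/99$. We use the function

$$G(y)=\begin{cases}1-\tfrac32y,& y\le\tfrac13,\\[2pt] \tfrac98(1-y)^2,&\tfrac13\le y\le1,\\[2pt] 0,&y\ge1.\end{cases}$$

It is convex and continuously differentiable, with $G''=\frac94 1_{(1/3,1]}$ almost everywhere. Also $G\ge0$ and $G(y)\ge1-\frac32y$.

Our first result compares a sum of independent variables with a sum of Bernoulli variables. The proof uses Lindeberg's replacement method; comparisons with two-point laws are used similarly in [2].

**Lemma 2.1.** *Let $z_1,\dots,z_r$ be independent, with values in $[-1/99,1]$. Assume that $Ez_i=Ez_i^2=a_i$ and $\sum_ia_i\le1/99$. Then*

$$EG\Big(\sum_iz_i\Big)\le\prod_i(1-a_i)-\frac15\sum_iE\big[z_i^2(1-z_i)\big].$$

*Proof.* For $z\in[-1/99,1]$ and real $y$, let

$$J_z(y)=\int_0^1(1-u)\,1\{uz\le y<u\}\,du.$$

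We claim that, for all real $c$,

$$J_z(1-c)\le(1-z)c_+,\qquad J_z(\tfrac13-c)\ge(1-z)\big(0.22-\tfrac23|c|\big).\tag{2.1}$$

For the first bound put $y=1-c$. If $c\le0$, the integral vanishes. If $0<c\le1$, then on the domain of integration $0<u-y\le u(1-z)\le1-z$ and $1-u\le c$, which gives the bound. If $c>1$, the integral vanishes unless $z<0$, and it is always at most $1/2$.

For the second bound put $y=\frac13-c$. We may assume $0\le y\le1$, since otherwise the right side is nonpositive. Let

$$M(y)=\min\{y(1-y),\ \tfrac12(1-y)^2\}.$$

Considering $y\le\frac13$ and $y\ge\frac13$ separately shows that $M(y)\ge\frac29-\frac23|c|$. If $z\le y$, then

$$J_z(y)=\tfrac12(1-y)^2\ge0.99\,(1-z)M(y).$$

If $z>y$, then with $\lambda=y/z\in[y,1]$ we have

$$J_z(y)=(1-z)\,\lambda\Big(1-\frac{y+\lambda}2\Big)\ge(1-z)M(y).$$

Here we used that the expression is concave in $\lambda$, and checked $\lambda=y$ and $\lambda=1$. This proves (2.1).

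Now let $B_1,\dots,B_r$ be Bernoulli variables with means $a_i$, independent of each other and of the $z_i$. Taylor's formula reads

$$G(c+z)=G(c)+G'(c)z+z^2\int_0^1(1-u)G''(c+uz)\,du.$$

Since $B_i$ and $z_i$ have the same first two moments, (2.1) gives

$$\begin{aligned}
EG(c+B_i)-EG(c+z_i)&=E\Big[z_i^2\int_0^1(1-u)\{G''(c+u)-G''(c+uz_i)\}\,du\Big]\\
&=\tfrac94E\big[z_i^2\{J_{z_i}(\tfrac13-c)-J_{z_i}(1-c)\}\big]\\
&\ge\tfrac94\big(0.22-\tfrac23|c|-c_+\big)E\big[z_i^2(1-z_i)\big].
\end{aligned}$$

We apply this conditionally, with $c=S_i\equiv\sum_{j<i}B_j+\sum_{j>i}z_j$. We have $0\le ES_i\le1/99$ and $ES_i^2\le1/99+1/99^2=(10/99)^2$. Thus $E|S_i|\le10/99$ and $E(S_i)_+\le1/18$. Moreover,

$$\tfrac94\big(0.22-\tfrac{20}{297}-\tfrac1{18}\big)>\tfrac15.$$

Summing over $i$ proves the lemma, because $EG(\sum_iB_i)=\prod_i(1-a_i)$. □

The inequality for product spaces follows.

**Theorem 2.2.** *Let $U_1,\dots,U_r$ be independent random elements, and let $f$ be an indicator function of them with $Ef=q=e^{-\mu}\ge0.99$. Put*

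$$h_i=E[f\mid U_i]/q,\qquad\psi_i=\ln Eh_i^2,\qquad z_i=1-e^{-\psi_i}h_i,\qquad\sigma=\mu-\sum_i\psi_i.$$

*Then the $z_i$ satisfy the assumptions of Lemma 2.1 with $1-a_i=e^{-\psi_i}$, and*

$$\sigma\ge0,\qquad\sum_iE[h_iz_i^2]\le6\sigma.\tag{2.2}$$

*Moreover, $\sigma=0$ if and only if $f$ is almost surely a product of indicator functions of the individual $U_i$.*

*Proof.* Since $0\le h_i\le1/q$ and $Eh_i=1$, we have $0\le\psi_i\le\mu$ and $z_i\in[-1/99,1]$. Direct calculation gives $Ez_i=Ez_i^2=1-e^{-\psi_i}\le\operatorname{Var}h_i$. The variables $h_i-1$ are projections of $f/q-1$ on mutually orthogonal subspaces, so

$$\sum_i\operatorname{Var}h_i\le\operatorname{Var}(f/q)=p/q\le1/99.\tag{2.3}$$

Lemma 2.1 therefore applies.

Next, $E[fz_i]=q\,E[h_iz_i]=0$. With $H=\sum_iz_i$, it follows that

$$q=E\big[f(1-\tfrac32H)\big]\le EG(H)\le qe^{\sigma}-\tfrac15\sum_iE\big[z_i^2(1-z_i)\big].$$

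Thus $\sigma\ge0$, and the last sum is at most $5q(e^\sigma-1)\le5\sigma$. Since $h_i\le(1-z_i)/q$, we obtain (2.2).

If $\sigma=0$, then (2.2) shows that $h_i$ takes only the values $0$ and $e^{\psi_i}$. The event $\{h_i>0\}$ then has probability $e^{-\psi_i}$. Almost surely $f\le\prod_i1\{h_i>0\}$, and both sides have mean $q$, so they are equal. The converse is immediate. □

*Remark 1.* The inequality $\sigma\ge0$ says that

$$\prod_{i=1}^rE\big[E(f\mid U_i)^2\big]\le q^{2r-1}.$$

With $E[h_i\ln h_i]$ in place of the larger number $\psi_i$, it would be the superadditivity of relative entropy, which holds for every $q$. The present form needs $q$ to be large. For instance, if $f$ is the indicator of the union of two independent events of the same small probability, then $Eh_1^2\,Eh_2^2\sim1/(4q^2)$, which exceeds $1/q$. The second part of (2.2) is a stability estimate in the spirit of [5]. What matters below is that it is linear in $\sigma$ and free of $r$.

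We now return to the lattice. Let $f=f_0$ be any indicator function of $(\xi_v,v\in W)$ with mean $q$, and let $f_t$ be its translates. For $A\subset W$, let $\xi_A=(\xi_v,v\in A)$ and

$$h_A=E[f\mid\xi_A]/q,\qquad\psi(A)=\ln Eh_A^2,$$

with $\psi(\emptyset)=0$. Also define

$$A_t=W\cap(W+t),\qquad g_t=E[f_t\mid\xi_{A_t}]/q,\qquad\phi_t=\ln\big(Eff_t/q^2\big).$$

The variable $g_t$ is a translate of $h_{A_{-t}}$. By independence, $e^{\phi_t}=E[fg_t]/q=E[h_{A_t}g_t]$. The Cauchy–Schwarz inequality gives

$$\phi_t\le\tfrac12\{\psi(A_t)+\psi(A_{-t})\}.\tag{2.4}$$

Let $s$ range over the $w$ residue classes of $\mathbb Z^d$ modulo $\prod_lk_l\mathbb Z$. Let $I_s$ be the set of $t$ in the class $s$ for which $A_t\ne\emptyset$. The sets $A_t$, $t\in I_s$, form a partition of $W$. In particular $\sum_{t\in I_s}\rho_t=1$. Define the deficits

$$\sigma_s=\mu-\sum_{t\in I_s}\psi(A_t),\qquad\Delta_s=\mu-\sum_{t\in I_s}\phi_t.$$

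A bar will denote the average over $s$. Since $I_{-s}=-I_s$, Theorem 2.2 and (2.4) give

$$\sigma_s\ge0,\qquad\Delta_s\ge\tfrac12(\sigma_s+\sigma_{-s}),\qquad\bar\sigma\le\bar\Delta.\tag{2.5}$$

Finally, let

$$D_s=\prod_{t\in I_s}g_t,\qquad\eta_s=E[(1-f)D_s].$$

Thus $D_s$ is the density of $\xi_W$ conditional on $f_t=1$ for all $t\in I_s$, and $\eta_s$ is the conditional probability that $f=0$. The next lemma shows that this probability is small when the deficits are small.

**Lemma 2.3.** *We have $\bar\eta\le21\bar\Delta$.*

*Proof.* Fix $s$. For $t\in I_s$ let $z_t=1-e^{-\psi(A_{-t})}g_t$, and put $H=\sum_{t\in I_s}z_t$. The $z_t$ are independent. They have the same joint law as the variables of Theorem 2.2 for the partition $\{A_{-t},t\in I_s\}$. Lemma 2.1 therefore gives $EG(H)\le qe^{\sigma_{-s}}$.

Under the product density $D_s$, the $z_t$ are independent with mean zero. By (2.2),

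$$E[D_sH^2]=\sum_{t\in I_s}E[g_tz_t^2]\le6\sigma_{-s}.\tag{2.6}$$

Furthermore,

$$E[fz_t]=q\big(1-e^{\phi_t-\psi(A_{-t})}\big)\le q\{\psi(A_{-t})-\phi_t\},$$

so that $E[fH]\le q(\Delta_s-\sigma_{-s})$. Since $e^y-1\le\frac32y$ for $0\le y\le\mu$, we obtain

$$\begin{aligned}
E[(1-f)G(H)]&\le EG(H)-E\big[f(1-\tfrac32H)\big]\\
&\le q(e^{\sigma_{-s}}-1)+\tfrac32q(\Delta_s-\sigma_{-s})\le\tfrac32q\Delta_s.
\end{aligned}\tag{2.7}$$

Now $D_s\le q^{-1}\prod_t(1-z_t)\le e^{-H}/q$. The function $e^yG(y)$ is log-concave on $(-\infty,1)$, and it exceeds $2/9$ at $y=\pm2/3$. Hence $D_s\le9G(H)/(2q)$ when $|H|\le2/3$. In all cases, therefore,

$$D_s\le\frac9{2q}G(H)+\frac94D_sH^2.$$

Multiplying by $1-f$ and using (2.6) and (2.7) gives $\eta_s\le\frac{27}4\Delta_s+\frac{27}2\sigma_{-s}$. Averaging over $s$ and using (2.5) proves the lemma. □

We can now bound each covariance separately.

**Lemma 2.4.** *For every $s$ and every $t\in I_s$,*

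$$\phi_t-\mu\rho_t\le59\bar\Delta+17\Delta_s.$$

*Proof.* Let $Q\subset W$ be a nonempty rectangle. Put $z=1-e^{-\psi(Q)}h_Q$ and $v_Q=E[h_Qz^2]$. Then

$$z\le1,\qquad E[fz]=0,\qquad E[fz^2]=qv_Q,\qquad E(1-z)^2=e^{-\psi(Q)}.$$

Let $s'$ be any residue class. Since $ED_{s'}^2=e^{\mu-\sigma_{-s'}}\le1/q$, we have

$$E(D_{s'}-f/q)^2=ED_{s'}^2-\frac{2(1-\eta_{s'})}q+\frac1q\le\frac{2\eta_{s'}}q.$$

It follows that

$$E[D_{s'}z]=E[(1-f)D_{s'}z]+E[(D_{s'}-f/q)fz]\le\eta_{s'}+\sqrt{2\eta_{s'}v_Q}.\tag{2.8}$$

On the other hand, $D_{s'}$ is a product of independent factors, so

$$\Theta_{s'}\equiv\ln E\big[E(D_{s'}\mid\xi_Q)^2\big]=\sum_{u\in I_{s'}}\psi\big((Q-u)\cap W\big).$$

Let $y=\psi(Q)-\Theta_{s'}$, and note that $y\le\mu$. As $z$ is a function of $\xi_Q$, the Cauchy–Schwarz inequality gives

$$1-E[D_{s'}z]=E[D_{s'}(1-z)]\le e^{-y/2}.$$

If $y>0$, then $1-e^{-y/2}\ge y\sqrt q/2$. Together with (2.8), this shows that in all cases

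$$\psi(Q)\le\Theta_{s'}+2.02\big(\eta_{s'}+\sqrt{2\eta_{s'}v_Q}\big).\tag{2.9}$$

We now average over $s'$. The translates of $Q$ split into $|Q|$ tilings of $\mathbb Z^d$, and each tiling induces a partition of $W$. Applying Theorem 2.2 to each of these partitions gives

$$\bar\Theta=w^{-1}\sum_{u\in\mathbb Z^d}\psi\big((Q-u)\cap W\big)\le\mu|Q|/w.$$

Take $Q=A_t$, which is a rectangle with $|Q|/w=\rho_t$. By (2.2), $v_Q\le6\sigma_s$. Thus (2.9), Jensen's inequality and Lemma 2.3 yield

$$\psi(A_t)-\mu\rho_t\le2.02\Big(21\bar\Delta+\sqrt{252\,\bar\Delta\,\sigma_s}\Big)\le2.02\,(29\bar\Delta+8\sigma_s)\le59\bar\Delta+17\sigma_s.$$

The same bound holds for $\psi(A_{-t})$, with $\sigma_{-s}$ in place of $\sigma_s$. The lemma now follows from (2.4) and (2.5). □

These estimates combine to give our main result.

**Theorem 2.5.** *Let $\{\xi_v,v\in\mathbb Z^d\}$ be i.i.d., let $W$ be a finite rectangle with $w$ sites, and let $f$ be an indicator function of $\xi_W$ with $Ef=q=1-p$, where $0<p\le1/100$. Then*

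$$\sum_{t\in\mathbb Z^d}\operatorname{Cov}(f,f_t)\le wV(p)-\tfrac15q^2w\bar\Delta\le wV(p).\tag{2.10}$$

*The left side equals $wV(p)$ if and only if $f=\prod_{v\in W}1\{\xi_v\in B\}$ almost surely, for some measurable set $B$.*

*Proof.* Put $\delta_t=\phi_t-\mu\rho_t$, so that $\sum_{t\in I_s}\delta_t=-\Delta_s$. By (2.4) and (2.5), $\sum_{t\in I_s}(\phi_t)_+\le\mu$. Consequently,

$$\sum_{t\in I_s}(e^{\phi_t}-1)_+\le e^\mu-1\le\tfrac1{99},\qquad\sum_{t\in I_s}(\phi_t)_-\le\Delta_s.\tag{2.11}$$

By convexity,

$$e^{\phi_t}-e^{\mu\rho_t}\le\delta_t+\delta_t(e^{\phi_t}-1).$$

If $\phi_t\ge0$, Lemma 2.4 bounds the last term by $(59\bar\Delta+17\Delta_s)(e^{\phi_t}-1)$. Suppose instead that $\phi_t<0$. Since $Eff_t\ge2q-1\ge q^3$, we have $\phi_t\ge-\mu$ and $|\delta_t|\le2\mu$. The last term is then at most $2\mu(\phi_t)_-$. Using (2.11), we obtain

$$\sum_{t\in I_s}\big(e^{\phi_t}-e^{\mu\rho_t}\big)\le-\Delta_s+\frac{59\bar\Delta+17\Delta_s}{99}+\frac{2\Delta_s}{99}.$$

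The right side has average $-21\bar\Delta/99\le-\bar\Delta/5$. Summing over $s$ and multiplying by $q^2$ gives (2.10).

If $f$ has the stated form, then $Eff_t=q^{2-\rho_t}$ and equality holds. Conversely, equality forces $\Delta_s=\sigma_s=0$ for every $s$. By Theorem 2.2, the groups $\xi_{A_t}$, $t\in I_s$, are then conditionally independent given $f=1$. This property passes to common refinements of partitions, and the partitions in question separate the points of $W$. Hence $f/q=\prod_vh_{\{v\}}$ and $\sum_v\psi(\{v\})=\mu$. Another application of Theorem 2.2 gives $f=\prod_v1\{\xi_v\in B_v\}$ for some sets $B_v$.

Equality must also hold in (2.4). The variables $h_{A_t}$ and $g_t$ are therefore proportional, and they are equal because both have mean one. Given $v,v'\in W$, take $t=v-v'$ and condition on $\xi_v$. This shows that $B_v$ and $B_{v'}$ differ by a null set. □

*Remark 2.* Replacing $f$ by $1-f$ covers $p\ge0.99$, with $V(1-p)$ as the bound and the block minimum as the extremal statistic. We have not optimized the constant $1/100$, and the range $0.01<p<0.99$ is not settled here. The upper bound also uses (1.1) in an essential way; we make no claim for $m$-dependent fields without such a representation.

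Theorem 2.5 determines the worst case for the estimator (1.2) up to an explicit boundary term, so the block size may grow with the sample.

**Corollary 2.6.** *Fix $d$, $m$, the $b_l$, the $n_l$, and $0<p\le1/100$. Let the supremum be taken over all fields of the form (1.1), all statistics and all $x$ with $P\{T_0>x\}=p$. Then*

$$\Big|\frac Nw\sup\operatorname{Var}\tilde K(x)-V(p)\Big|\le pq\sum_{l=1}^d\frac{k_l}{N_l}.\tag{2.12}$$

*Proof.* We have

$$N\operatorname{Var}\tilde K(x)=\sum_t\operatorname{Cov}(f,f_t)\prod_l(1-|t_l|/N_l)_+.$$

When $A_t\ne\emptyset$, the product differs from one by at most $\sum_lk_l/N_l$. Also

$$|\operatorname{Cov}(f,f_t)|\le\tfrac12q^2\big(\operatorname{Var}h_{A_t}+\operatorname{Var}h_{A_{-t}}\big).$$

Applying (2.3) to each partition gives $\sum_t|\operatorname{Cov}(f,f_t)|\le wpq$. Hence $N\operatorname{Var}\tilde K(x)$ is within $wpq\sum_lk_l/N_l$ of $\tau^2$. Now apply Theorem 2.5 and the example preceding (1.4). □

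*Remark 3.* Suppose that the data are i.i.d. and that the blocks wrap around the rectangle, with $n_l\ge2b_l-1$. Then there is no boundary term, and the largest variance is exactly $wV(p)/\prod_ln_l$. No unbiased reweighting of the blocks lowers this value. Indeed, the variance is a convex and translation invariant function of the weights, so equal weights minimize it.

For large blocks the constant takes a simple form.

**Corollary 2.7.** *Fix $d$ and $0<p\le1/100$, and let every $b_l\to\infty$ with $k_l/n_l\to0$. With the supremum taken as in Corollary 2.6,*

$$\frac Nw\sup\operatorname{Var}\tilde K(x)\longrightarrow q^2\sum_{j=1}^\infty\frac{\mu^j}{j!}\Big(\frac2{j+1}\Big)^d.\tag{2.13}$$

*As $p\to0$, the right side equals $pq\,\{1-\tfrac12(1-(2/3)^d)\,p+O(p^2)\}$.*

*Proof.* Since $\rho_t=\prod_l(1-|t_l|/k_l)_+$, expanding the exponential in (1.4) gives

$$V(p)=q^2\sum_{j\ge1}\frac{\mu^j}{j!}\prod_{l=1}^d\Big\{k_l^{-1}\sum_{|i|<k_l}(1-|i|/k_l)^j\Big\}.$$

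Each factor in braces is at most one and tends to $2/(j+1)$. Dominated convergence and (2.12) give (2.13). The expansion follows from $\mu=p+p^2/2+O(p^3)$. □

Thus, in our setting, the bound (1.3) can be lowered by the factor $V(p)/(pq)$ and by no more. In particular, its leading constant cannot be improved as $p\to0$.

Finally, restricting attention to the sample mean, as in [3], does not help if the bound is to hold for all laws. Let $m=0$, and let the $\xi_v$ be Bernoulli with mean $\epsilon$, where $(1-\epsilon)^w=q$. Put

$$X_t=\frac{\xi_t-\epsilon}{\sqrt{\epsilon(1-\epsilon)}},\qquad T_0=w^{-1/2}\sum_{v\in W}X_v.$$

The data are bounded and i.i.d., with mean zero and variance one; their law depends on $w$ and $p$. The event $\{T_0\le x\}$ is

$$\Big\{\sum_{v\in W}\xi_v\le w\epsilon+x\sqrt{w\epsilon(1-\epsilon)}\Big\}.$$

Since $w\epsilon\le\mu\le p/q$, the threshold on the right lies in $(0,1)$ whenever $0<x\le1/(2\sqrt p)$. For all such $x$ we have $f=\prod_{v\in W}1\{\xi_v=0\}$, so the sample mean attains equality in (1.5).
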